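# On regularity, ambiguity, and inference of nonlinear single-tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mäkinen showed that linear single-tree languages are inferable from positive samples when each terminating production has a terminal symbol of its own as its right hand side. We keep this restriction and drop linearity. We prove that, over one fixed (large) alphabet, no algorithm separates the grammars generating regular languages from those generating inherently ambiguous languages. This holds already for propagating DOS systems, whose regularity problem is decidable over two letters by a theorem of Bucher. Over the same fixed alphabet equivalence is undecidable. The languages remain inferable, but no computable function of the grammar size bounds the length of the sample words needed. Finally, for single-tree grammars with arbitrary terminating productions, we show that universality is undecidable over two letters.

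*Keywords:* single-tree grammar, DOS system, regularity problem, inherent ambiguity, grammatical inference, characteristic sample.

## 1 Introduction

In a *single-tree grammar* (STG), as defined by Greibach, Shi, and Simonson [13], a nonterminal may have many *terminating* productions, whose right hand sides are terminal words, but at most one other production, called *continuing*. We say that an STG is *restricted* if each terminating production has a single terminal as its right hand side, and no terminal is used in this way by two nonterminals.

Mäkinen [17] introduced this restriction and gave an algorithm for inferring restricted linear STG's from positive samples. For a grammar with $n$ nonterminals, his sample consists of the words derivable in fewer than $n^2$ steps. Linear STG's generate only deterministic and bounded languages [13], so their equivalence and regularity problems are decidable [10,11]. We ask how much of this survives without linearity. The restriction is still a severe one: over an alphabet $\Sigma$, it leaves room for essentially only $2|\Sigma|+1$ productions.

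Our main result holds for an even smaller class. A *DOS system* [5] consists of an alphabet $\Sigma$, a homomorphism $h:\Sigma^*\to\Sigma^*$, and a nonempty word called the axiom. A derivation step replaces one occurrence of a letter $x$ by $h(x)$. The language of the system consists of all words derivable from the axiom. The system is *propagating* if no $h(x)$ is empty. A propagating DOS system becomes a restricted STG when we take, for each letter $x$, a nonterminal $[x]$ with the productions
$$[x]\to x \mid [y_1]\cdots[y_k],\qquad\text{where } h(x)=y_1\cdots y_k,$$
and a start production that spells the axiom in these nonterminals.

Salomaa [19] proved that equality of the sets of sentential forms of two context-free grammars is undecidable. Linna [16] studied the regularity of such sets for minimal linear grammars. For DOS systems, emptiness of intersection is undecidable [6], and ambiguity of the systems is studied in [4]. Bucher [2] proved that regularity is decidable for DOS systems over two letters. We know of no published solution for larger alphabets.

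We construct an alphabet over which it is undecidable whether a propagating DOS system generates a regular language, even under the promise that the language is otherwise inherently ambiguous (Sections 2–4). Thus regularity, determinism, and inherent ambiguity are all undecidable for restricted STG's with a bounded number of productions. The construction also shows that Mäkinen's sample bound has no computable counterpart for nonlinear grammars over this alphabet (Section 5). Section 6 concerns STG's without the restriction.

Undefined notions are as in [14], and inference means identification in the limit [12]. A context-free language is inherently ambiguous if it has no unambiguous context-free grammar of any kind. We write $\lambda$ for the empty word and $|w|$ for the length of $w$. The size of a grammar or system is the total length of its description.

## 2 Simulating a transducer

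A DOS system can make a choice only by choosing which occurrence of a letter to rewrite. The letters not chosen stay in the word, and they can be rewritten later, in places where this is not wanted. We make such steps harmless. Each of them will either add a data letter that can be ignored, or lead into a regular set all of whose words are generated.

A *transducer* $\mathcal A$ over an alphabet $\Gamma$ has states $1,\dots,m-1$, where $m\ge3$, and finitely many transitions. Each transition is labelled by a pair of **nonempty** words over $\Gamma$. The label of a path is obtained by concatenating in both components, and the empty path has label $(\lambda,\lambda)$. The label of a path from state 1 to state 2 is called an *error*. A pair $(x,y)$ *contains* $(u,v)$ if $u$ is a factor of $x$ and $v$ is a factor of $y$.

Consider the following graph, whose vertices are the integers modulo $m$. For $1\le i\le m$ there is an *up edge* $e_i$ from $i-1$ to $i$ and a *down edge* $\bar e_i$ from $i$ to $i-1$. Each letter of $\Gamma$ is a loop at $0$, called a *data letter*. We regard walks as words over the edges, and write $\overline w$ for the walk $w$ traversed backwards. A factor $\bar e_ie_i$ is a *valley*. For states $p,q$ and letters $b_1,\dots,b_k\in\Gamma$, $k\ge1$, put
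$$\pi=e_1\cdots e_m,\qquad \rho_q=e_{q+1}\cdots e_m\,e_1\cdots e_q,$$
$$[p,b_1\cdots b_k,q]=e_{p+1}\cdots e_m\;b_1\,\pi\, b_2\cdots\pi\, b_k\;e_1\cdots e_q .$$

Let $I$ be the following finite list of closed walks:

- (I1) each data letter;
- (I2) the walk $[p,u,q]\,\overline{[p,v,q]}$, for each transition from $p$ to $q$ with label $(u,v)$;
- (I3) the walk $e_3\cdots e_q\,\bar e_q\cdots\bar e_3$, for $3\le q\le m$;
- (I4) each closed walk of length at most $3m$ that has a valley and no data letters.

Let $K(\mathcal A)$ be the set of walks obtained from $e_1\bar e_1$ by repeating the following *insertions*:

- (A) insert a walk of $I$ that is closed at $q$ between two consecutive letters that meet at $q$;
- (B) for $q\in\{1,2\}$, insert $\rho_q$ immediately before a letter $\bar e_q$, or insert $\overline{\rho_q}$ immediately after a letter $e_q$.

All these walks lie in the regular set $\Omega$ of walks that begin with $e_1$ and end with $\bar e_1$. The inverse of an insertion is called a *deletion*. By (B),
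$$e_1\,\rho_1^{\,r}\;\overline{\rho_1}^{\,s}\,\bar e_1\in K(\mathcal A)\qquad\text{for all } r,s\ge0. \tag{1}$$

We first show that a DOS system can perform exactly these insertions. Let $\gamma_{q,1},\dots,\gamma_{q,l}$ be the walks of $I$ that are closed at $q$, where $l$ depends on $q$. Take new letters $X_{q,i}$ and put $W_q=X_{q,1}\cdots X_{q,l}$. For a walk $w=\theta_1\cdots\theta_k$ in which $\theta_i$ and $\theta_{i+1}$ meet at $q_i$, define
$$c(w)=\theta_1W_{q_1}\theta_2\cdots W_{q_{k-1}}\theta_k .$$
The mapping $c$ is injective and takes regular sets of walks to regular sets. Take the axiom $c(e_1\bar e_1)$ and put
$$h(X_{q,i})=X_{q,i}\cdots X_{q,l}\;c(\gamma_{q,i})\;X_{q,1}\cdots X_{q,i},$$
$$h(\bar e_q)=c(\rho_q)\,W_q\,\bar e_q,\qquad h(e_q)=e_q\,W_q\,c(\overline{\rho_q})\qquad(q=1,2).$$
For all other letters, $h(x)=x$.

Rewriting $X_{q,i}$ changes its block $W_q$ into $W_q\,c(\gamma_{q,i})\,W_q$, which is insertion (A). Rewriting $\bar e_q$ or $e_q$ for $q=1,2$ is insertion (B). This gives our first lemma.

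**Lemma 1** *The language $c(K(\mathcal A))$ is generated by the propagating DOS system above.*

It remains to determine $K(\mathcal A)$. A walk in $\Omega$ is a *hill* if all its up edges precede all its down edges. We show next that a walk in $\Omega$ which is not a hill can be reduced by deletions to the form (1).

Delete all data letters. The remaining walk has a valley. Every valley belongs to (I4), and no valley includes the first or the last letter. So we may delete valleys one at a time, stopping just before the walk would become a hill. Writing $U$ for any up edge and $D$ for any down edge, we now have one of the forms
$$U^i\,(DU)\,U^jD^k\qquad\text{or}\qquad U^kD^j\,(DU)\,D^i\qquad(i,k\ge1,\ j\ge0).$$
The rules (I3), (I4), and (B) are invariant under $w\mapsto\overline w$, so it suffices to treat the first form.

We can arrange that $j<m$. Suppose that $j\ge m$, and let $\bar e_q$ be the first letter of $D^k$. Since the walk ends with $\bar e_1$, the factor $D^k$ begins with $\bar e_q\cdots\bar e_1$. If $q\ge3$, delete $e_3\cdots e_q\bar e_q\cdots\bar e_3$ from $U^jD^k$, after which $q=2$. Now $q\in\{1,2\}$, and (B) allows us to delete copies of $\rho_q$ from the end of $U^j$ until $j<m$.

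Consider the factor strictly between the last $e_1$ of $U^i$ and the first $\bar e_1$ of $D^k$. It is closed at 1, it has a valley, and its length is at most $3(m-1)+2$. It therefore belongs to (I4). Deleting it leaves a walk of the form (1). We have proved the following.

**Lemma 2** *Every walk in $\Omega$ that is not a hill belongs to $K(\mathcal A)$.*

Now consider a hill. Its *top* is the vertex reached by its last up edge. A *left cell* is the possibly empty word of data letters between an edge $e_m$ and a following edge $e_1$, with no other edges in between. A *right cell* is such a word between $\bar e_1$ and $\bar e_m$. Data letters between $e_m$ and $\bar e_m$, at the top, belong to no cell. On each side we order the cells from the end of the word towards the top.

A side *displays* $b_1\cdots b_k$ if it has $k$ consecutive cells such that $b_i$ occurs in the $i$th of them. It displays the word *at the top* if these can be taken to be its last $k$ cells. The hill displays a pair $(u,v)$ if its left side displays $u$ and its right side displays $v$, and similarly at the top. A hill that displays a pair also displays every pair contained in it.

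We claim that a hill with top $q$ belongs to $K(\mathcal A)$ exactly when one of the following holds:

- ($\alpha$) it displays at the top the label of some path from 1 to $q$;
- ($\beta$) it displays an error.

A hill with top 1 always satisfies ($\alpha$), by the empty path. For a hill with top 2, ($\alpha$) implies ($\beta$).

We prove necessity by induction on the number of insertions. The walk $e_1\bar e_1$ has top 1. Let the hill $w$ arise by one insertion from $w'\in K(\mathcal A)$. Then $w'$ is also a hill, so it satisfies ($\alpha$) or ($\beta$). The inserted walk cannot be of type (I4). The other cases are as follows.

- A data letter changes neither the top nor the number of cells, and everything displayed before is still displayed in the same cells.
- A walk of type (I2) has both up and down edges, so it must be inserted at the top of $w'$. The top changes from $p$ to $q$, and new one-letter cells spelling $u$ and $v$ are appended to the two sides. Condition ($\alpha$) is preserved by extending the path, and ($\beta$) is preserved as well.
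- A walk of type (I3) must also be inserted at the top. So $w'$ has top 2 and satisfies ($\beta$). The cells do not change.
- An insertion (B) gives a hill only when it is made at the top. It keeps the top and appends an empty cell to one side. If the top is 1, then $w$ satisfies ($\alpha$). If the top is 2, then $w'$ satisfies ($\beta$), and hence so does $w$.

For sufficiency, suppose first that ($\alpha$) holds. In each cell used for the display, delete all data letters except the one required. Then delete the walks (I2) belonging to the transitions of the path, from the last transition to the first. This leaves a hill with top 1. After its data letters are deleted, it has the form (1).

Suppose now that ($\beta$) holds. We may assume that the top is not 1. If it is not 2 either, delete any data letters at the top and then a walk (I3), so that the top becomes 2. At top 2, the last cell of either side can be removed by emptying it and deleting $\rho_2$ or $\overline{\rho_2}$. Remove cells in this way until the error is displayed at the top. Then ($\alpha$) holds. This proves the claim.

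**Lemma 3** *A hill belongs to $K(\mathcal A)$ if and only if it satisfies ($\alpha$) or ($\beta$).*

## 3 Checking a computation

We choose the errors to be defects in the history of a Turing machine, and we shall also count halting as an error. When the machine halts, every long path will then contain a short error, and by Lemma 3 the long path becomes superfluous. The idea of letting a defect or a halt generate everything is used by Gaifman, Mairson, Sagiv, and Vardi [9] for the boundedness problem of logic programs. To keep the alphabet fixed, we must use a number of transitions that does not depend on the input.

Let $E$ be a recursively enumerable set of positive integers. Fix a deterministic Turing machine $M$ with a two-way infinite tape which, started immediately to the right of a unary input of length $n$, prints the symbol $\dagger$ if and only if $n\in E$. We let a halted machine repeat its configuration.

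Write configurations as words in which the scanned symbol also carries the state. The successor of $d_1\cdots d_k$ is written as $d'_0d'_1\cdots d'_{k+1}$. Here $d'_i$ is a fixed function of $d_{i-1},d_i,d_{i+1}$, and missing symbols are read as blanks. On input $n$ we obtain configurations $C_0,C_1,\dots$ with $|C_t|=n+1+2t$.

Let $\Delta$ consist of the configuration symbols and a separator $\#$. Let $\Gamma=\Delta\cup\{\vdash,a,\dashv\}$, with three new letters. Put
$$w_n={\vdash}\,a^n{\dashv},\qquad \chi_n=w_n\,C_0\#C_1\#C_2\#\cdots .$$
We may assume that $M$ moves its head after printing $\dagger$. Then the letter $\dagger$ occurs in $\chi_n$ if and only if $n\in E$.

Define a deterministic sequential machine $g$, independent of $n$, as follows. It remembers two configuration symbols, initially blanks.

- On $a$ it outputs the input symbol of $M$. On $\dashv$ it outputs a blank carrying the start state, followed by $\#$. On $\vdash$ it outputs $\#$. These letters do not change its memory.
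- On the symbol $d_i$ of a configuration it outputs $d'_{i-1}$ and updates its memory.
- On the separator after $d_k$ it outputs $d'_kd'_{k+1}\#$ and resets its memory.

On ill-formed triples the successor function is defined arbitrarily. Let $r_0$ be the initial state of $g$. In state $r$, on a letter $b$, the machine outputs a nonempty word $g(r,b)$ and moves to a state $r\cdot b$. Write $g(z)$ for its output on $z$ from $r_0$. If $\chi_n={\vdash}\,\xi$, then
$$\chi_n=w_n\,g(\xi). \tag{2}$$

The transducer $\mathcal A_n$ has the states $1,2,3,4$ and the states of $g$, numbered from 5 on. Its transitions are listed below, where $b,b'\in\Gamma$ and $r$ is a state of $g$.

| | from | to | label |
|---|---|---|---|
| (T1) | 1 | 2 | $({\vdash}a^{n+1},\ \vdash)$ |
| (T2) | 1 | 3 | $(\vdash,\ \vdash)$ |
| (T3) | 3 | 3 | $(a,a)$ |
| (T4) | 1 | 4 | $(w_n,w_n)$ |
| (T5) | 4 | 4 | $(b,b)$ |
| (T6) | 3 or 4 | 2 | $(b,b')$, where $b\ne b'$ |
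| (T7) | 1 | $r_0$ | $(\vdash,\ w_n)$ |
| (T8) | $r$ | $r\cdot b$ | $(b,\ g(r,b))$ |
| (T9) | $r$ | 2 | $(b,v)$, where $v$ is nonempty, no longer than $g(r,b)$, and not a prefix of it |

The transducer $\mathcal B_n$ has these transitions and one more, (T10), from 4 to 2 with label $(\dagger,\dagger)$. In both transducers no transition enters 1 or leaves 2, and both components of every error begin with $\vdash$.

Suppose that $x$ and $y$ are prefixes of $\chi_n$. We check that $(x,y)$ contains no error of $\mathcal A_n$. Since $\vdash$ occurs only once in $\chi_n$, both components of such an error would be prefixes of $\chi_n$. This is impossible for (T1). An error ending with (T6) consists of two different words of equal length, so it is impossible too. An error ending with (T9) has the form $({\vdash}zb,\ w_ng(z)v)$, where $g$ is in state $r$ after reading $z$. If ${\vdash}zb$ is a prefix of $\chi_n$, then by (2) so is $w_ng(z)g(r,b)$. Hence $w_ng(z)v$ is not a prefix of $\chi_n$.

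Conversely, suppose that $|x|=|y|$, that $x$ begins with $\vdash$, that $y$ begins with $w_n$, and that $(x,y)$ contains no error of $\mathcal A_n$. If $x\ne y$, their longest common prefix either has the form ${\vdash}a^k$ or begins with $w_n$. In both cases we get an error ending with (T6). So $x=y$.

Assume that $x$ is not a prefix of $\chi_n$. Write the longest common prefix of $x$ and $\chi_n$ as ${\vdash}z=w_nz'$, and let $b'$ be the next letter of $x$. We have $|g(z)|\ge|z|>|z'|$. Let $z_1b$ be the shortest prefix of $z$ with $|g(z_1b)|>|z'|$, and let $r$ be the state of $g$ after $z_1$. By (2),
$$z'b'=g(z_1)\,v,$$
where $1\le|v|\le|g(r,b)|$ and $v$ is not a prefix of $g(r,b)$. Then $(x,y)$ contains the error $({\vdash}z_1b,\ w_ng(z_1)v)$, a contradiction. We summarize these two observations.

**Lemma 4**

*(i) A pair of prefixes of $\chi_n$ contains no error of $\mathcal A_n$.*

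*(ii) Let $x\in{\vdash}\Gamma^*$ and $y\in w_n\Gamma^*$ have equal length. If $(x,y)$ contains no error of $\mathcal A_n$, then $x=y$, and this word is a prefix of $\chi_n$.*

## 4 Regularity and inherent ambiguity

Let $H_n$ be the DOS system that Lemma 1 gives for $\mathcal B_n$. Let $G_n$ be the same system, except that $h(X)=X$ for the letter $X$ belonging to (T10). The proof of Lemma 1 gives
$$L(G_n)=c(K(\mathcal A_n)),\qquad L(H_n)=c(K(\mathcal B_n)),$$
with the same mapping $c$. The states and the endpoints of the transitions do not depend on $n$. Hence neither do the alphabet, the axiom, or $c$. Only the three images belonging to (T1), (T4), and (T7) depend on $n$, and their lengths are $O(n)$.

*Suppose first that $n\notin E$.* We show that $L(G_n)=L(H_n)$. Clearly $K(\mathcal A_n)\subseteq K(\mathcal B_n)$. By Lemmas 2 and 3, a walk in the difference would be a hill that displays no error of $\mathcal A_n$, but displays the label of a path from 1 using (T10). This label is $(x,x)$, where $x$ begins with $w_n$ and ends with $\dagger$. It contains no error of $\mathcal A_n$, so $x$ is a prefix of $\chi_n$ by Lemma 4(ii). This contradicts $n\notin E$.

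*Suppose next that $n\in E$.* We show that $L(H_n)$ is regular. Let the $N$th letter of $\chi_n$ be $\dagger$, so that $N\ge n+3$. Consider a path of $\mathcal B_n$ that starts in 1 and has more than $N$ transitions. Both components of its label are longer than $N$. Let $x$ and $y$ be their prefixes of length $N$. There are two cases.

- If the path starts with (T2), then $(x,y)$ contains the error (T1).
- Otherwise it starts with (T4) or (T7), and $y$ begins with $w_n$. By Lemma 4(ii), either $(x,y)$ contains an error of $\mathcal A_n$, or $x=y$ is the prefix of $\chi_n$ of length $N$. In the latter case $(x,y)$ is itself an error of $\mathcal B_n$, by (T4), (T5), and (T10).

Thus the label always contains an error whose components have length at most $N$. Such an error comes from a path with at most $N$ transitions. Consequently, Lemma 3 remains true for $\mathcal B_n$ when ($\alpha$) and ($\beta$) are limited to paths with at most $N$ transitions. There are finitely many such paths. The hills that have a given top and display a given pair, anywhere or at the top, form a regular set. The walks covered by Lemma 2 also form a regular set. Hence $K(\mathcal B_n)$ and $L(H_n)$ are regular.

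*Finally, we show that $L(G_n)$ is inherently ambiguous for every $n$.* We use Flajolet's analytic method [8], which is applied to prefixes of infinite words in [1]. We need three known facts.

- The intersection of an unambiguous context-free language with a regular language is unambiguous [14].
- If $L$ is an unambiguous context-free language, its generating function $\sum_{w\in L}t^{|w|}$ is algebraic [3].
- An algebraic power series with integer coefficients that converges for $|t|<1$ is rational [7].

For $x,y\in\Gamma^+$ let
$$T(x,y)=e_1\,[1,x,2]\;\overline{[1,y,2]}\,\bar e_1 .$$
This is a hill with top 2 whose one-letter cells spell $x$ and $y$. By Lemma 3, it belongs to $K(\mathcal A_n)$ exactly when $(x,y)$ contains an error. Adding a letter to $x$ or to $y$ adds the same amount to the length of $c(T(x,y))$, namely $m+1$ edges, two blocks $W_0$, and one of each of the other blocks. So there are positive integers $\mu,\nu$ with
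$$|c(T(x,y))|=\mu(|x|+|y|)+\nu .$$

Consider the regular language
$$R=\{\,c(T(x,y)) \mid x\in w_n\Delta^*{\dashv},\ \ y\in w_n\Delta^*\#\,\}.$$
We claim that a pair $(x,y)$ occurring here contains no error exactly when
$$y\text{ is a prefix of }\chi_n\quad\text{and}\quad x\in y\,\Delta^*{\dashv}. \tag{3}$$

Suppose that the pair contains no error, and apply Lemma 4(ii) to the prefixes of length $\min(|x|,|y|)$. The shorter word is then a prefix both of the longer word and of $\chi_n$. The word $x$ has two letters $\dashv$, so it is not a prefix of $\chi_n$. Hence $|y|<|x|$, and (3) follows.

Conversely, assume (3). An error contained in $(x,y)$ consists of prefixes of $x$ and $y$, since $\vdash$ occurs only at their beginnings. It is not (T1), because $x$ begins with $w_n$. In every other error the first component is no longer than the second. Both components would then be prefixes of $y$, contrary to Lemma 4(i). This proves the claim.

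Let $k_1<k_2<\cdots$ be the positions of $\#$ in $\chi_n$. By (3), the generating function of $R\setminus L(G_n)$ is
$$\frac{t^{\mu+\nu}}{1-|\Delta|\,t^{\mu}}\;\sum_{j\ge1}t^{2\mu k_j}.$$
If $L(G_n)$ were unambiguous, this function would be algebraic, being the difference of the generating functions of $R$ and $R\cap L(G_n)$. The series $\sum_j t^{2\mu k_j}$ would then be algebraic, and therefore rational. Its coefficients are 0 and 1 and would satisfy a linear recurrence, so they would be ultimately periodic. But the differences $k_{j+1}-k_j$ tend to infinity. This contradiction completes the proof of our main theorem.

**Theorem 1** *For every recursively enumerable set $E$ of positive integers there are an alphabet $\Sigma$ and computable sequences $G_n$, $H_n$ of propagating DOS systems over $\Sigma$, of size $O(n)$, with the following properties.*

1. *$L(G_n)$ is inherently ambiguous for every $n$.*
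2. *If $n\notin E$, then $L(H_n)=L(G_n)$.*
3. *If $n\in E$, then $L(H_n)$ is regular.*

From now on, fix a nonrecursive $E$ and the corresponding alphabet $\Sigma$. An algorithm that distinguished regular from inherently ambiguous languages among the $L(H_n)$ would decide $E$. So would an algorithm testing whether $L(G_n)=L(H_n)$.

The theorem also limits the conversion of these systems into finite automata. For a language $Q$, let $Q'$ consist of the axiom of $H_n$ and the words obtained from words of $Q$ by one step that changes the word. Every such step increases length, so $L(H_n)$ is the only solution of $Q=Q'$. If $Q$ is regular, then $Q'$ is effectively regular. We can therefore test whether a given finite automaton accepts $L(H_n)$. A computable bound on the number of states needed would let us try all candidates and decide $E$. We obtain the following.

**Corollary 1** *For propagating DOS systems over the fixed alphabet $\Sigma$, and hence for restricted STG's over $\Sigma$, the following hold.*

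1. *Let $\mathcal F$ be any family of unambiguous context-free languages that contains all regular languages. It is undecidable whether the language generated belongs to $\mathcal F$. In particular, regularity, determinism, and inherent ambiguity of the language are undecidable.*
2. *Equivalence is undecidable.*
3. *When the language generated is regular, no computable function of the size of the system bounds the number of states of its smallest finite automaton.*

## 5 The length of the samples

Inferability itself does not require linearity. This follows from a theorem of Shinohara [20], which implies that, for every $k$, the languages over a fixed alphabet generated by $\lambda$-free context-free grammars with at most $k$ productions are inferable from positive samples.

To apply it, take a restricted STG over $\Sigma$ without useless nonterminals. Let $A$ be a nonterminal, other than the start symbol, with no terminating production. Then $A$ has exactly one production, and its right hand side does not contain $A$. We can eliminate $A$ by substitution. After repeating this, at most $|\Sigma|+1$ nonterminals remain. They have at most $|\Sigma|+1$ continuing productions and at most $|\Sigma|$ terminating productions, so Shinohara's theorem applies.

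What fails is the bound on the sample. A finite set of examples for $L$ is *characteristic* for an inference method if the method outputs a grammar for $L$ on every finite set of examples for $L$ that includes it. We may allow negative examples as well as positive ones, and the method need not be computable. We use the connection between such samples and equivalence observed by de la Higuera [15].

Let $f$ be a computable function, which we may assume to be increasing. Let $s_n$ be the larger of the sizes of the restricted STG's obtained from $G_n$ and $H_n$. Suppose that, for every $n\in E$, the two languages differed on some word of length at most $f(s_n)$. Then finitely many membership tests would decide whether $n\in E$. Hence there is an $n\in E$ for which the distinct languages $L(G_n)$ and $L(H_n)$ agree on all words of length at most $f(s_n)$.

Suppose that both languages had characteristic samples consisting of words of at most this length. The union of these samples would be a set of correct examples for both languages. On this set the method would have to output a grammar for each of them, which is impossible. This proves the next theorem.

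**Theorem 2** *The languages of the restricted STG's over the fixed alphabet $\Sigma$ are inferable from positive samples. However, no inference method for them has characteristic samples whose word lengths are bounded by a computable function of the grammar size. This remains true when negative examples are allowed, and when only propagating DOS systems are to be inferred.*

A derivation of $k$ steps in a grammar of size $s$ yields a word of length at most $ks$. So the bound $n^2$ on derivation lengths in [17] cannot be replaced, for nonlinear grammars, by any computable function of the grammar size.

## 6 On unrestricted single-tree grammars

We now allow arbitrary terminating productions, including $\lambda$-productions. Then two letters suffice to encode the complement of any context-free language exactly.

Let $K$ be a context-free language over $\Gamma=\{b_1,\dots,b_k\}$. For $b=b_i$ put $z_b=0^{k+i}$. For letters $u_1,\dots,u_l\in\Gamma$ define the *code word*
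$$\langle u_1\cdots u_l\rangle=1\,z_{u_1}\,1\cdots z_{u_l}\,1,\qquad\langle\lambda\rangle=1 .$$
By the supernormal form theorem of Maurer, Salomaa, and Wood [18], one can construct a grammar for $K$ in which every production is terminating or has the form $A\to bBcCd$, with terminals $b,c,d$ and nonterminals $B,C$. Let $S$ be its start symbol.

We form an STG over $\{0,1\}$. If $P_1,\dots,P_r$ are the productions of $A$, we replace them by the single production
$$A\to Y_{P_1}\cdots Y_{P_r}.$$
For $P=(A\to bBcCd)$ we take $Y_P\to\lambda\mid 1z_bBz_cCz_d1$. For a terminating production $P=(A\to w)$ we take $Y_P\to\lambda\mid\langle w\rangle$.

If $A$ derives $u$ in the original grammar, then it derives $\langle u\rangle$ in the new one: at each step, erase all $Y_P$ except the one for the production used. Conversely, suppose that $A$ derives a code word in the new grammar. Every nonempty word derived from a nonterminal begins and ends with 1. A code word is nonempty and has no factor $11$, so exactly one $Y_P$ contributes a nonempty word. If $P$ is terminating, we are done. Otherwise the code word is $1z_b\beta z_c\gamma z_d1$, where $B$ derives $\beta$ and $C$ derives $\gamma$. Neither $\beta$ nor $\gamma$ is empty, since a code word has no factor $0^{2k+1}$. Both begin and end with 1 and are factors of a code word, so both are code words. By induction on length, the word is $\langle u\rangle$ for some $u$ that $A$ derives in the original grammar.

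It remains to add all words that are not code words. These are $\lambda$, the words that begin or end with 0, and the words with a factor in the finite set
$$F=\{10^j1\mid 0\le j\le k\}\cup\{0^{2k+1}\}.$$
Take a new start symbol $S'$ and the productions
$$S'\to V_1V_2\,S\,V_3,\qquad V_1\to\lambda\mid 0Z,\qquad V_2\to\lambda\mid ZJZ,\qquad V_3\to\lambda\mid Z0,$$
$$Z\to\lambda\mid0\mid1\mid ZZ,\qquad J\to w\quad(w\in F).$$
The grammar is still an STG. If some $V_i$ contributes a nonempty word, the result is not a code word. Since $S$ derives $\lambda$, every word that is not a code word is generated.

The new grammar therefore generates all of $\{0,1\}^*$ exactly when $K=\Gamma^*$, and the latter is undecidable [14]. This gives our last result.

**Theorem 3** *From a context-free grammar for $K\subseteq\Gamma^*$ one can construct an unrestricted STG $G$, with $\lambda$-productions, such that*
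$$\{0,1\}^*\setminus L(G)=\{\langle u\rangle\mid u\in\Gamma^*\setminus K\}.$$
*In particular, it is undecidable whether an STG generates $\{0,1\}^*$.*

In contrast, the alphabet in Corollary 1 is large, and we have not tried to minimize it. By Bucher's theorem, undecidability of regularity for DOS systems requires at least three letters. We leave the exact number open.
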